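# Algorithms and Lower Bounds for Learning Feedback Sets and Cuts in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The feedback vertex sets of an unknown graph or digraph are shown to be *exactly learnable in polynomial time by extended equivalence and membership queries*. This answers a question of Evans, Fellows, Clark and Wallis. The algorithm works whenever the minimal obstructions satisfy suitable low-degree equations over GF(2), and it also learns odd cycle transversals and chordal deletion sets. For cuts with respect to a fixed set of terminals a *complete dichotomy* is proved: those defined by parity conditions are learnable, and all others are as hard to learn as Boolean formulas. Directed separators, connected dominating sets and the deletion sets of some minor-closed class are also this hard. If the hypotheses must be graphs, both feedback vertex sets and dominating sets need exponentially many rounds, which settles a second question of the same authors.

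## 1 Introduction and Preliminaries

Evans, Fellows, Clark and Wallis [EFCW94] gave polynomial-time algorithms for learning the vertex covers, independent sets and dominating sets of a hidden graph. They proposed graphs as a setting in which to locate the limits of efficient learning. Each of their three concepts is described by polynomially many edges or neighborhoods, and their algorithms find these one at a time. They asked about the sets that meet every cycle, or *feedback vertex sets*. Here no such list can be made, since a graph may have exponentially many induced cycles.

*Theorem 1.1* The feedback vertex sets of a graph or digraph can be learned in polynomial time by extended equivalence and membership queries. So can the odd cycle transversals and the chordal deletion sets of a graph.

For feedback vertex sets in graphs, we show that both the membership queries and the extended hypotheses are needed.

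*Our second aim is to locate the boundary exactly, for all ways of separating a fixed set of terminals.* Fix a set $T$ of $k$ terminal vertices, and a family $Q$ of partitions of $T$ that is closed under merging blocks. A set $X$ of nonterminals is a *$Q$-cut* of $G$ if the partition of $T$ given by the components of $G-X$ is not in $Q$. For $U\subseteq T$, a partition is *$U$-even* if every block contains an even number of elements of $U$. Call $Q$ a *parity family* if, for some collection $\mathcal U$ of subsets of $T$,

$$Q=\{\pi:\pi\text{ is }U\text{-even for some }U\in\mathcal U\}.$$

*Theorem 1.2* If $Q$ is a parity family, then $Q$-cuts can be learned in polynomial time by extended equivalence and membership queries. Otherwise $Q$-cuts are as hard to learn with these queries as arbitrary Boolean formulas.

*Example. Three Terminals.*
The sets that separate each of three terminals from both of the others are learnable: take $\mathcal U$ to be the three pairs. The sets that merely leave the terminals not all connected are hard. The corresponding minimization problems behave in the opposite way.

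Each row below pairs a learnable concept with a close relative that we prove hard.

| Learnable | Hard, even with membership queries |
|---|---|
| feedback vertex sets | deletion sets for a certain minor-closed class |
| directed feedback vertex sets | directed $s$–$t$ separators |
| multiway cuts, multicuts | sets that disconnect three terminals |
| dominating sets [EFCW94] | connected dominating sets |
| deletion sets to degeneracy 0 or 1 | deletion sets to degeneracy $d\ge2$ (as hard as CNF) |

The closest earlier results that we know concern sets of *edges*. Raghavan and Schach [RS90] learn the edge sets that connect two terminals, and Coullard and Hellerstein [CH96] extend this to ports of binary matroids. Both use membership queries alone, which cannot suffice for feedback vertex sets (Theorem 4.2). Brand, Ganian and Simonov [BGS23] study a different problem, in which the hidden object is a single deletion set.

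We use the model of [EFCW94], which follows Angluin [Ang88]. The Teacher holds a graph $G$ on $V=\{1,\dots,n\}$, and the Learner knows only $V$. A *concept* assigns to $G$ a family of subsets of $V$, its *solutions*. In each *round* the Learner makes one of the following queries.

(1) A *membership query* asks whether a given set is a solution.

(2) An *equivalence query* presents a graph on $V$. The Teacher confirms that it has the same solutions as $G$, or returns a set on which the two disagree.

(3) An *extended equivalence query* is the same, except that the hypothesis is a Boolean circuit.

*Definition.* A concept is *learnable* if its solutions can be identified in polynomial time by queries (1) and (3). It is *formula-hard* if its learnability would imply that Boolean formulas can be learned in polynomial time by the same queries. *CNF-hard* is defined likewise.

Angluin and Kharitonov [AK95] proved that Boolean formulas cannot be predicted in polynomial time, even with membership queries, if factoring Blum integers is intractable. An exact learner yields a predictor by sampling [Ang88]. So under this assumption no formula-hard concept is learnable.

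It is convenient to describe a deletion set by what it leaves behind. Call $S$ *good* if its complement is a solution, and *bad* otherwise. For cuts, complements are taken in $V\setminus T$, and $\pi(S)$ denotes the partition of $T$ given by the components of $G[S\cup T]$. Thus $S$ is bad if and only if $\pi(S)\in Q$. For all our concepts, subsets of good sets are good. A minimal bad set is an *obstruction*.

## 2 Learning Vertex Sets

We use multilinear polynomials over GF(2) in variables $z_v$, one for each vertex. Write $z^W=\prod_{v\in W}z_v$, and write $p(C)$ for the value of $p$ at the characteristic vector of $C$. Say that $p$ *avoids* $S$ if it has no monomial $z^W$ with $W\subseteq S$. In that case $p(C)=0$ for every $C\subseteq S$.

*Definition.* A family of good sets, closed under subsets, has *algebraic degree at most $d$* if the following holds. For every nonempty good $S$ there are a vertex $v\in S$ and a polynomial $p$ of degree at most $d$ such that $p$ avoids $S$, and $p(C)=1$ for every obstruction $C$ containing $v$.

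The polynomial may depend on the hidden graph, and the Learner need not find it. Progress is measured by dimension, as in the learning of subspaces and lattices [HSW92].

*Theorem 2.1* For fixed $d$, families of algebraic degree at most $d$ can be learned in polynomial time, with $O(n^{d+1})$ extended equivalence queries and $O(n^{d+2})$ membership queries.

*Proof.* The Learner first asks whether $\emptyset$ is good. If it is not, then no set is good and we are done.

The Learner keeps a list of obstructions, initially empty. For each vertex $v$, let $P_v$ be the set of polynomials of degree at most $d$ that equal 1 on every listed obstruction containing $v$. This is an affine space of dimension $O(n^d)$, and it always contains the constant 1. Call $v\in S$ *removable from $S$* if some $p\in P_v$ avoids $S$. This is decided by solving linear equations in the coefficients of $p$.

On input $S$, the hypothesis repeatedly deletes the least vertex that is removable from the current set. It declares $S$ good if and only if it reaches $\emptyset$. This is a polynomial-time procedure, so a circuit for it can be built in polynomial time.

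Every nonempty good set has a removable vertex, by the definition of algebraic degree, and it stays good when that vertex is deleted. So the hypothesis accepts all good sets, and any counterexample is a bad set $S$ that it accepts. The Learner tries each vertex of $S$ once, discarding it if the set remains bad. After at most $n$ membership queries this leaves an obstruction $C\subseteq S$, which is added to the list.

Let $v$ be the first vertex of $C$ that the hypothesis deleted on input $S$. At that moment the current set contained $C$, and some $p\in P_v$ avoided it. Hence $p(C)=0$, and adding $C$ to the list lowers the dimension of $P_v$. There are $n$ spaces, so this happens $O(n^{d+1})$ times. □

*Theorem 2.2* Feedback vertex sets, chordal deletion sets and odd cycle transversals have algebraic degree at most 2. Directed feedback vertex sets have algebraic degree at most 1.

*Proof.* Let $S$ be nonempty and good.

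(1) *Feedback vertex sets.* The obstructions are the induced cycles. Choose $v\in S$ with at most one neighbor in $S$, and let $p=\sum z_az_b$, summed over the unordered pairs of distinct neighbors of $v$ in $G$. Then $p$ avoids $S$. An induced cycle through $v$ contains exactly one such pair.

(2) *Chordal deletion sets.* The obstructions are the induced cycles of length at least four. Choose $v\in S$ whose neighbors in $S$ form a clique [Dir61]. Use the same sum, restricted to nonadjacent pairs.

(3) *Odd cycle transversals.* The obstructions are the induced odd cycles. Extend a proper 2-coloring of $G[S]$ arbitrarily to $V$, and let $p=\sum z_az_b$, summed over the monochromatic edges $ab$. Then $p$ avoids $S$. An odd cycle has an odd number of monochromatic edges, so any $v$ will serve.

(4) *Directed feedback vertex sets.* An obstruction induces a directed cycle with no further arcs, since a further arc would give a shorter cycle. Choose a sink $v$ of $G[S]$, and let $p=\sum z_a$, summed over the out-neighbors of $v$. Then $p$ avoids $S$, and an obstruction through $v$ contains exactly one out-neighbor. □

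Theorem 1.1 follows. In particular, feedback vertex sets are learned in $O(n^4)$ rounds. The next lemma gives further applications.

*Lemma 2.3* Let $\mathcal M$ be a family of nonempty sets, and let $c\ge1$. There is a polynomial $f$ of degree at most $c$ with these properties. Every monomial of $f$ contains a member of $\mathcal M$. Also, $f(C)=1$ whenever the union of the members of $\mathcal M$ contained in $C$ has between 1 and $c$ elements.

*Proof.* Expand $1+\prod_{M\in\mathcal M}(1+z^M)$ using $z_v^2=z_v$. The result equals 1 on every set that contains a member of $\mathcal M$. Each of its monomials is $z^W$ for a nonempty union $W$ of members. Discard those with $|W|>c$; they vanish on the sets $C$ in question. □

*Theorem 2.4* Let $\mathcal R$ be a finite set of connected rooted graphs. Let $\mathcal C$ be the class of graphs in which every nonempty induced subgraph has a vertex that is not the root of an induced copy of a member of $\mathcal R$. If the minimal forbidden induced subgraphs of $\mathcal C$ have bounded maximum degree, then $\mathcal C$-deletion sets are learnable.

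*Proof.* Given a nonempty good $S$, choose $v\in S$ that is the root of no copy in $G[S]$. Let $\mathcal M$ consist of the vertex sets of the copies in $G$ rooted at $v$. In an obstruction every vertex is the root of a copy, and the copies rooted at $v$ lie in a ball of bounded radius, hence of bounded size. Lemma 2.3 supplies the required polynomial. □

We turn to cuts. A *$U$-join* is a set of edges whose vertices of odd degree are exactly those of $U$. A graph has a $U$-join if and only if each component contains an even number of vertices of $U$.

*Lemma 2.5* Let $Q$ be the parity family defined by $\mathcal U$. Let $C$ be an obstruction such that $\pi(C)$ is $U$-even, where $U\in\mathcal U$, and let $H=G[C\cup T]$. Then:

(a) $H$ has a $U$-join $J$ in which every vertex of $C$ has degree at least 2;

(b) at most $192k^2$ vertices of $H$ have degree at least 3 or are adjacent to such a vertex.

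*Proof.* Every $U$-join of $H$ meets every $v\in C$, since otherwise $C-v$ would be bad. This gives (a).

Take $J$ minimal. It is a forest with all its leaves in $U$, so it has at most $k$ vertices of degree at least 3. Let $B$ consist of these vertices and the terminals, so that $|B|\le2k$. The other vertices have degree 2 in $J$ and form paths of $J$. Suppressing them leaves a forest on $B$, so there are at most $2k$ such paths. Call these paths and the single vertices of $B$ *pieces*.

No cycle $Z$ of $H$ contains both edges of $J$ at a vertex outside $B$, because $J\triangle Z$ would be a $U$-join missing that vertex. So each piece is an induced path. Also, two edges between the same two pieces close a cycle with subpaths of those pieces, so their ends on each piece are equal or consecutive. Hence two pieces are joined by at most four edges.

In all, at most $4\binom{4k}{2}\le32k^2$ edges join different pieces. Every vertex counted in (b) is an end of such an edge, or is next to such an end on its piece. □

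*Theorem 2.6* If $Q$ is a parity family, then $Q$-cuts are learnable.

*Proof.* Let $S$ be good and let $U\in\mathcal U$. Some component $K$ of $G[S\cup T]$ contains an odd number of vertices of $U$. Let $\delta$ be the set of edges of $G$ with exactly one end in $K$. The other end of each lies outside $S\cup T$, so

$$q=\sum_{e\in\delta}z^{\,e\setminus T}$$

avoids $S$. Let $\mathcal M$ consist of the sets $\{v,a,b,c\}\setminus T$, where $v\notin S\cup T$ and $a,b,c$ are distinct neighbors of $v$. Let $f$ be given by Lemma 2.3 with bound $192k^2$. Then $f$ avoids $S$, and so does $p_U=q+f+qf$.

Let $C$, $H$ and $J$ be as in Lemma 2.5. If some vertex of $C\setminus S$ has degree at least 3 in $H$, then $f(C)=1$ by (b). Otherwise, by (a), every edge of $H$ at a vertex of $C\setminus S$ belongs to $J$. This includes all edges of $H$ in $\delta$, so

$$q(C)\equiv|J\cap\delta|\equiv\sum_{v\in K}\deg_J(v)\equiv|K\cap U|\equiv1\pmod 2.$$

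In both cases $p_U(C)=1$.

Therefore $1+\prod_{U\in\mathcal U}(1+p_U)$ avoids $S$ and equals 1 on every obstruction. Its degree is at most $2^k(192k^2+2)$, and Theorem 2.1 applies. □

## 3 Hiding Formulas in Vertex Sets

In this section $F$ is an unknown formula of size at most $m$ in the variables $x_1,\dots,x_r$. We use a standard form of reduction [PW90], [AK95].

*Lemma 3.1* Suppose that from $r$ and $m$ we can compute in polynomial time a vertex set $V$ and a circuit mapping each assignment $x$ to a set $S_x\subseteq V$. Suppose that for each $F$ there is a graph $G_F$ on $V$ such that:

(a) $S_x$ is bad in $G_F$ if and only if $F(x)=1$;

(b) whether a given set is bad in $G_F$ can be decided in polynomial time with one membership query to $F$.

Then the concept is formula-hard. Condition (a) alone gives the same reduction for learners that make no membership queries. The lemma also holds with "good" and "bad" exchanged, and for CNF formulas in place of formulas.

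*Proof.* Run the Learner on $G_F$, answering its membership queries by (b). Compose each hypothesis with the map $x\mapsto S_x$, and offer the result as a hypothesis for $F$. Either $F$ has been learned, or we receive a counterexample $x$. Then $S_x$ is a counterexample for $G_F$. □

We use Barrington's theorem [Bar89], together with the balancing of formulas [Spi71], in the following form. For any 5-cycle $\theta$ and any formula, there is a polynomially long sequence of instructions whose product is $\theta$ when the formula is true and the identity otherwise. Each instruction selects one of two permutations of five points according to the value of one variable.

*Lemma 3.2* Fix $w\ge5$ and an even permutation $\rho$ of $w$ points. Let $i(j)\in\{1,\dots,r\}$ be congruent to $j$ modulo $r$. There is a length $L$, polynomial in $r$ and $m$, such that every $F$ has permutations $\sigma_{j,b}$ ($1\le j\le L$, $b\in\{0,1\}$) with

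$$\sigma_{L,x_{i(L)}}\circ\cdots\circ\sigma_{1,x_{i(1)}}=\begin{cases}\mathrm{id}&\text{if }F(x)=1,\\ \rho&\text{if }F(x)=0.\end{cases}$$

*Proof.* The 5-cycles generate the alternating group, so $\rho$ is a product of 5-cycles. Concatenate the corresponding programs for $\neg F$. Pad with identity instructions to fix the length and the order in which the variables are read. □

Some vertices below carry a *label* $(i,b)$. A vertex *agrees* with $x$ if it is unlabelled or its label has the form $(i,x_i)$.

*Lemma 3.3* Fix an even $w\ge6$ and perfect matchings $\mu_0,\mu_1$ of $w$ *ports*. For each $F$ there is a graph $M_F$ that contains the ports as unlabelled vertices and has the following properties. Its vertex set and labels depend only on $r$ and $m$, and it has polynomial size. For every $x$, the vertices that agree with $x$ induce $w/2$ disjoint paths, whose ends are the ports paired according to $\mu_{F(x)}$.

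*Proof.* Choose a permutation $\rho$ carrying $\mu_0$ to $\mu_1$. We may take it even, by composing with the transposition of a pair of $\mu_1$. Apply Lemma 3.2.

For $1\le a\le w$, take unlabelled vertices $(j,a)$ with $0\le j\le L$, and vertices $(j,b,a)$ labelled $(i(j),b)$ with $1\le j\le L$ and $b\in\{0,1\}$. Join $(j,b,a)$ to $(j-1,a)$ and to $(j,\sigma_{j,b}(a))$. Join $(L,a)$ to $(L,a')$ for each pair $aa'\in\mu_1$. The ports are the vertices $(0,a)$.

The vertices that agree with $x$ form $w$ paths from layer 0 to layer $L$, joined in pairs at layer $L$. Two ports are connected exactly when the product in Lemma 3.2 maps them to a pair of $\mu_1$. □

The remaining difficulty is that the Learner may query sets that agree with no assignment, and so probe the inside of $M_F$. We arrange that such queries have answers independent of $F$. The "rails" used for this adapt an idea from Bienstock's hardness proof for induced paths [Bie91].

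*Theorem 3.4* If $Q$ is not a parity family, then $Q$-cuts are formula-hard.

*Proof.* The *support* of a partition is the union of its blocks of size at least 2. We identify a matching on $T$ with the partition into its pairs and singletons.

*Claim:* Some minimal (that is, finest) member $\pi^*$ of $Q$, with support $R$, satisfies one of the following.

(A) It has a block of size at least 3.

(B) It is a matching, and some perfect matching $\nu$ of $R$ is not in $Q$.

Suppose not, and let $\mathcal U$ be the set of supports of the minimal members. Every member of $Q$ is obtained by merging blocks of a perfect matching of some $U\in\mathcal U$, so it is $U$-even. Conversely, a $U$-even partition is obtained by merging blocks of some perfect matching of $U$, and that matching is in $Q$. So $Q$ is a parity family, a contradiction. Note that $|R|\ge3$ in both cases.

*The graph.* Take ports $a_t,a'_t$ for $t\in R$, and let $\mu_1=\{a_ta'_t:t\in R\}$.

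- In case (A), choose $s,t$ in a block of size at least 3. Obtain $\mu_0$ from $\mu_1$ by replacing $a_sa'_s,\ a_ta'_t$ with $a_sa_t,\ a'_sa'_t$.
- In case (B), let $\mu_0=\{a_sa_t,\ a'_sa'_t:st\in\nu\}$.

The graph $G_F$ consists of $T$, the graph $M_F$, and the following.

(1) For each block of $\pi^*$ of size at least 2, an unlabelled *hub*, adjacent to $a'_t$ for every $t$ in the block.

(2) For each $t\in R$, a *rail* with levels $1,\dots,r$. Level $i$ has two vertices, labelled $(i,0)$ and $(i,1)$. Consecutive levels are completely joined. Level 1 is joined to $t$, and level $r$ to $a_t$.

(3) *Guard edges*, joining each rail vertex labelled $(i,b)$ to every vertex of $G_F$ labelled $(i,1-b)$.

Let $S_x$ be the set of nonterminals that agree with $x$. It spans no guard edge.

If $F(x)=1$, each block of $\pi^*$ of size at least 2 is the set of leaves of a subdivided star centered at its hub, and these stars cover $S_x$. So $\pi(S_x)=\pi^*$, and every proper subset of $S_x$ gives a strictly finer partition.

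If $F(x)=0$, then $\pi(S_x)$ is strictly finer than $\pi^*$ in case (A), and equals $\nu$ in case (B). So it is not in $Q$. Thus

$$\text{a set }S\subseteq S_x\text{ is bad if and only if }S=S_x\text{ and }F(x)=1.\tag{$*$}$$

*Answering a query.* Let $S$ be any set of nonterminals. Let $A_i$ be the set of $t\in R$ whose rail meets $S$ on each of the levels $1,\dots,i$. Call level $i$ *inconsistent* if, for some $t\in A_i$ and some $b$, the set $S$ contains both the vertex labelled $(i,b)$ on the rail of $t$ and some vertex labelled $(i,1-b)$. These notions do not depend on $F$.

Suppose there is an inconsistent level. Let $i$ be the first, and let $p,y\in S$ be the two vertices that witness it. They are adjacent, and every rail vertex on level $i$ is adjacent to one of them. So all the terminals in $A_i$ lie in one component.

Now let $t\in R\setminus A_i$, and let $j\le i$ be the first level on which its rail misses $S$. The levels before $j$ are not inconsistent, so no guard edge of $G[S]$ meets the rail of $t$ on those levels. Hence the component of $t$ contains no other terminal. So $\pi(S)$ consists of the block $A_i$ and singletons, *whatever $F$ is*.

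Suppose instead that no level is inconsistent. If $A_r=\emptyset$, the preceding argument shows that $\pi(S)$ consists of singletons. If $t\in A_r$, then on each level $i$ its rail has a vertex of $S$, labelled $(i,x_i)$ say, and the label $(i,1-x_i)$ does not occur in $S$. So $S\subseteq S_x$, and $(*)$ gives the answer with one query to $F$.

Lemma 3.1 now applies. □

Theorems 2.6 and 3.4 together prove Theorem 1.2.

*Corollary.* The $s$–$t$ vertex separators of a digraph are formula-hard.

*Proof.* Let $T=\{s,t,u,v\}$. Let $Q$ contain the partitions in which $s$ is with $t$, and those in which $s$ is with $u$ and $v$ is with $t$. The partition $\{su\,|\,vt\}$ is a minimal member and $\{sv\,|\,ut\}\notin Q$, so case (B) above applies.

Given $G$, replace each edge by two opposite arcs, and add the arc $u\to v$. Then $t$ is reachable from $s$ within $S\cup T$ if and only if $\pi(S)\in Q$. Now eliminate $u$ and $v$ in turn, each time adding arcs from all in-neighbors to all out-neighbors. The $s$–$t$ separators of the resulting digraph are the $Q$-cuts of $G$. □

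*Theorem 3.5* Connected dominating sets are formula-hard.

*Proof.* Apply Lemma 3.2 to the points $\mathbb Z_5$ with $\rho(a)=a-1$. Form a network on nodes $(j,a)$, where $0\le j\le L$ and $a\in\mathbb Z_5$. Link $(j-1,a)$ to $(j,\sigma_{j,b}(a))$ with label $(i(j),b)$. Link $(L,a)$ to $(0,a+1)$ with both labels $(1,0)$ and $(1,1)$. The links with labels $(i,x_i)$ form a single cycle through all the nodes if $F(x)=1$, and five disjoint cycles otherwise.

For each node $u$, the graph $G_F$ has a *group* of vertices. It consists of a center with a pendant leaf and, for each $i$, three more vertices. Two of these are $p_{u,i,0}$ and $p_{u,i,1}$, labelled $(i,0)$ and $(i,1)$ and adjacent to the center. The third is adjacent only to these two. Join every vertex labelled $(i,0)$ to every vertex labelled $(i,1)$. For each link $uu'$ labelled $(i,b)$, join $p_{u,i,b}$ to $p_{u',i,b}$.

A connected dominating set $X$ has at least two vertices, so it contains a neighbor of every vertex. Hence it contains every center and meets every pair $\{p_{u,i,0},p_{u,i,1}\}$.

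Any $X$ with these two properties is dominating and is connected within each group. If both labels $(i,0)$ and $(i,1)$ occur in $X$ for some $i$, then the vertices with these labels connect all the groups. Otherwise $X$ determines an assignment $x$, and $X$ is connected if and only if $F(x)=1$. Apply Lemma 3.1, with $S_x$ the complement of the set of all centers and all vertices $p_{u,i,x_i}$. □

Vertex covers and feedback vertex sets are the deletion sets to degeneracy 0 and 1. The next theorem shows that Theorem 2.4 needs its degree bound, unless CNF is learnable. The use of subgraphs of high minimum degree to simulate monotone logic goes back to Anderson and Mayr [AM84].

*Theorem 3.6* For each $d\ge2$, the sets whose deletion leaves a $d$-degenerate graph are CNF-hard.

*Proof.* Let $d=2$. Add the clauses $x_i\vee\neg x_i$ to $F$, and repeat clauses so that their number is a known $m'$.

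A *module* consists of a cycle, its *rim*, together with *inputs* and *outputs*. Each input is adjacent to two rim vertices and each output to three. Each rim vertex is adjacent to exactly one input or output. Take a module $Z$ with one input for each clause and one output for each literal. For each literal $\ell$, take a module $Y_\ell$ with one input and with outputs $0,\dots,m'$.

Join the input of $Y_\ell$ to output $\ell$ of $Z$ and to output 0 of $Y_{\neg\ell}$. Join output $j$ of $Y_\ell$ to input $j$ of $Z$ when $\ell$ occurs in clause $j$. Each output thus has at most one neighbor outside its module.

Let $K\neq\emptyset$ induce a subgraph of minimum degree at least 3. If $K$ contains a rim vertex, it contains the whole module. An output in $K$ has a rim neighbor in $K$, and an input in $K$ is adjacent to an output in $K$. So $K$ is a union of modules in which every input is adjacent to an output. Conversely, every such union has minimum degree at least 3.

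Hence $S$ is bad exactly when it contains some pair $Y_\ell,Y_{\neg\ell}$, or contains $Z$ and the modules of literals that satisfy all the clauses. If there is no such pair, these literals must form a full assignment. Lemma 3.1 applies, with $S_x$ the union of $Z$ and the modules of the literals true under $x$.

For $d>2$, add $d-2$ universal vertices, and include them in $S_x$. If all of them are in $S$, the answer is as before. Otherwise $S$ is good, because the original graph is 3-degenerate: delete the rims, then the outputs, then the inputs. □

Forests form a minor-closed class, and one might hope that Theorem 1.1 extends to all such classes.

*Theorem 3.7* There is a minor-closed class whose deletion sets are formula-hard.

*Proof.* Let $D=10^4$ and $N=3D/4+1$. A *claw* is a subgraph $K_{1,3}$. Let $\mathcal C$ consist of the graphs that have no $N+1$ disjoint claws, and in which no component has three disjoint $K_D$ minors. Both conditions are minor-closed.

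Take the graph of Theorem 3.4 for three terminals, where $Q$ contains only the partition with one block. Replace each edge from $(j,b,a)$ to $(j,\sigma_{j,b}(a))$ by a path with inner vertices $y_{j,b,a}$ and $y'_{j,b,\sigma_{j,b}(a)}$. Call the result $\Gamma$. Only the middle edges of these paths depend on $F$, and they lie in no claw. Add to $S_x$ the new vertices with $b=x_{i(j)}$.

Connectivity of the terminals is still decidable with one query. The analysis of Theorem 3.4 is unchanged, except that in its last case the new vertices with $b\ne x_{i(j)}$ are dead ends and can be ignored.

Finally, attach a clique of order $D$ to each terminal by one edge. All vertices may now be deleted. Add the terminals and the cliques to $S_x$.

*Claim:* A subgraph of $\Gamma$ with at most $N$ disjoint claws has no $K_D$ minor.

Call a rail vertex of the subgraph *heavy* if it has at least 9 neighbors in the subgraph that are labelled vertices of $M_F$. Each labelled vertex of $M_F$ has only three rail neighbors. By Hall's theorem the heavy vertices are the centers of disjoint claws, so there are at most $N$ of them.

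Delete them. What remains has maximum degree at most 15. A maximal family of disjoint claws in it meets at most $60N$ edges, and removing those edges leaves maximum degree at most 2. So each of its subgraphs has at most $60N$ more edges than vertices. A $K_{D-N}$ minor would require an excess of $\binom{D-N}{2}-(D-N)>60N$. This proves the claim.

Given $S$, first test for $N+1$ disjoint claws; the result does not depend on $F$. If there are not that many, then every $K_D$ minor contains one of the attached cliques, since such a minor survives in a single 2-connected block. So $S$ is bad if and only if it contains the three cliques and the three terminals, and connects the terminals. One query decides this.

The set $S_x$ has at most $D/4$ disjoint claws centered in each clique, and one more at the hub. So it is bad exactly when $F(x)=1$. □

Without membership queries, the minor-closed classes can be classified completely.

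*Theorem 3.8* Let $\mathcal C$ be minor-closed. If $\mathcal C$ is defined by finitely many forbidden subgraphs, then $\mathcal C$-deletion sets can be learned in polynomial time by extended equivalence queries alone. Otherwise, as for feedback vertex sets, such an algorithm would learn Boolean formulas by extended equivalence queries alone.

*Proof.* In the first case the obstructions have at most $c$ vertices, for a constant $c$, and Valiant's algorithm [Val84] applies. List all sets of size at most $c$, and declare a set good if it contains no listed set. Each counterexample is good, and its subsets are struck from the list.

In the second case, $\mathcal C$ has finitely many excluded minors [RS04], each of order at most some $h$. A subgraph-minimal graph outside $\mathcal C$ consists of a tree for each branch set and one edge for each edge of an excluded minor, with no superfluous leaves. So it is a subdivision of a multigraph of bounded size. As there are infinitely many such graphs, one of them, $J$, has a path of $2h+4$ vertices of degree 2. Let $uv$ be the middle edge of this path.

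The graph $J-uv$ is in $\mathcal C$, and it stays in $\mathcal C$ when the pendant paths ending at $u$ and $v$ are lengthened. To see this, consider a model of an excluded minor and a pendant path with more than $h$ vertices. Either some vertex of the path is unused, or two consecutive vertices share a branch set. In both cases the path can be shortened by one vertex without losing the minor.

Take $M_F$ with $\mu_1=\{12,34,56\}$ and $\mu_0=\{13,24,56\}$. Add it to $J-uv$, joining port 1 to $u$ and port 2 to $v$. Let $S_x$ consist of all vertices that agree with $x$. If $F(x)=1$, then $S_x$ contains a subdivision of $J$. If $F(x)=0$, it induces a subgraph of a lengthening of $J-uv$. This is condition (a) of Lemma 3.1. □

## 4 Learning with Graphs as Hypotheses

The lower bounds in this section are unconditional. They use the adversary underlying the certificate method of [HPRW96].

*Lemma 4.1* Let $\mathcal F$ be a family that is not the family of solutions of any graph on $V$. Suppose the solutions of each of $G_1,\dots,G_M$ differ from $\mathcal F$, and that no set witnesses this for two of the graphs. Then learning by equivalence and membership queries takes at least $M-1$ rounds.

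*Proof.* The Teacher answers according to $\mathcal F$, which provides a counterexample to every hypothesis graph. Each answer is correct for all but at most one of the $G_i$. After $M-2$ rounds, two inequivalent graphs remain possible. □

*Theorem 4.2* For $n=4m$ with $m\ge3$, learning feedback vertex sets by equivalence and membership queries takes at least $2^{n/4}-1$ rounds.

*Proof.* Take 4-cliques $\{l_i,l'_i,r_i,r'_i\}$ for $i\in\mathbb Z_m$. For each $i$, choose one of the two perfect matchings between $\{r_i,r'_i\}$ and $\{l_{i+1},l'_{i+1}\}$. This gives $2^m$ graphs. Call a set *short* if it is a triple within a clique or one of the sets $\{r_i,r'_i,l_{i+1},l'_{i+1}\}$. Let $\mathcal F$ declare a set bad exactly when it contains a short set.

Short sets induce cycles in all our graphs. Consider any other induced cycle. Each vertex has one neighbor outside its clique, so the cycle has zero or two vertices in each clique, and it contains their outside neighbors. The two vertices cannot be $r_i,r'_i$ or $l_i,l'_i$, or the cycle would be short. So the cycle visits every clique and uses exactly one edge of each matching.

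Every one of the $2^m$ graphs has such a cycle, and its vertex set determines the graph. Adding any vertex to it creates a short set. So each graph differs from $\mathcal F$, and on sets peculiar to that graph.

Suppose a graph $H$ realized $\mathcal F$. Its induced cycles would be the short sets. So it would contain the cliques, and each short quadruple would contribute one of the two matchings. Then $H$ contains one of our graphs, and hence a cycle whose vertex set $\mathcal F$ declares good. This is a contradiction, and Lemma 4.1 applies. □

*Theorem 4.3* For $n=2m+1$, learning dominating sets by equivalence and membership queries takes at least $2^{m}-1$ rounds.

*Proof.* Take $m$ disjoint edges $a_ib_i$ and a vertex $u$ adjacent to one end of each. This gives $2^m$ graphs. Let $\mathcal F$ be the family of sets that meet every pair $\{a_i,b_i\}$. The dominating sets of each graph are the members of $\mathcal F$ with one exception, namely the set of nonneighbors of $u$ other than $u$. This set determines the graph.

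If a graph realized $\mathcal F$, its minimal closed neighborhoods would be exactly the pairs. Then $N[u]$ would contain a pair $\{a_i,b_i\}=N[v]$ for some $v$. But $v\in N[u]$ implies $u\in N[v]$, a contradiction. Lemma 4.1 applies. □

## 5 Summary and Open Problems

Question (2) of [EFCW94] has a positive answer with extended equivalence and membership queries. It has a negative answer in each of the other three models of that paper, unconditionally when the hypotheses are graphs. Question (4) has a negative answer. For cuts with a fixed set of terminals, parity is exactly the condition for learnability, provided that Boolean formulas are not learnable. The following questions remain.

(1) Which minor-closed classes have learnable deletion sets when membership queries are allowed? We do not know the answer for planar graphs, or for graphs of treewidth 2.

(2) Are the sets that meet every even cycle learnable?

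(3) Can feedback vertex sets be learned in polynomial time in $O(n^2)$ rounds, as vertex covers can?

(4) Is there a dichotomy like Theorem 1.2 for conditions on disjoint paths between the terminals?
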